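# Stochastic Rollback ADMM for Nonconvex and Nonsmooth Optimization on Dependent Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic momentum ADMM reaches an $\epsilon$-stationary point of a linearly constrained nonconvex composite problem with $\mathcal O(\epsilon^{-3/2})$ independent samples. We show that this optimal complexity needs neither independence nor fast mixing. Suppose that the stream is stationary and that gradients and gradient differences at fixed points have bounded long-run variance. We give an ADMM with complexity $\mathcal O(\epsilon^{-3/2})$ whenever the mixing coefficients satisfy $\beta(k)=\mathcal O(1/\log k)$. Its complexity is $\epsilon^{-3/2-o(1)}$ whenever $\beta(k)\to0$, however slowly. The method checks its own progress at every scale and discards work that later samples do not confirm. For polynomially mixing streams with long memory, we determine the online complexity up to a constant factor.

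## 1. Introduction

We consider the problem
$$
\min_{x,y}\ F(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,\qquad F(x)=\mathbb E[f(x,\xi)],\tag{1.1}
$$
where $F$ is smooth and possibly nonconvex and $h$ is a nonsmooth regularizer. The data arrive as a stream $\xi_1,\xi_2,\dots$, and at time $t$ an algorithm may evaluate $\nabla f(\cdot,\xi_t)$. We ask how long the stream must be to bring the squared KKT residual below $\epsilon$.

Deng et al. [8] proved that their stochastic momentum ADMM (SMADMM) needs $\mathcal O(\epsilon^{-3/2})$ samples. Under variance and mean-square smoothness bounds this exponent cannot be lowered [2]. Their theorem assumes independent samples, so that the noise at an iterate is centered given the past. This fails for time series and for data produced by a Markov chain.

The standard repair keeps only every $\tau$-th sample. A run of $K$ iterations then behaves as on independent data if $K\beta(\tau)$ is small, where $\beta$ is the mixing coefficient of the stream. This argument loses a power of $\epsilon$ under polynomial mixing and gives an exponential bound under logarithmic mixing. We show that neither loss is necessary when the long-run variance is bounded.

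**Table 1.** Stream length needed for squared residual $\epsilon$ with constant probability. Skipped samples are counted. The exponent $\theta$ is defined in Assumption 2.4, and $\theta=1/2$ means bounded long-run variance.

| Method | Stream | Complexity |
|---|---|---|
| [13], SMADMM [8] | independent | $\mathcal O(\epsilon^{-3/2})$ |
| SMADMM with thinning | $\beta(k)=\mathcal O(k^{-\gamma})$ | $\mathcal O(\epsilon^{-\frac32(1+1/\gamma)})$ |
| Theorem 3.1 | $\theta=1/2$, $\beta(k)=\mathcal O(1/\log k)$ | $\mathcal O(\epsilon^{-3/2})$ |
| Theorem 3.1 | $\theta=1/2$, $\beta(k)\to0$ | $\epsilon^{-3/2-o(1)}$ |
| Theorem 3.3 | $\theta\le1/2$, $\beta(k)=\mathcal O(k^{-\gamma})$ | $\Theta\big(\epsilon^{-\frac12-\frac{1+\gamma}{2\theta+\gamma}}\big)$ |

### 1.1. Contributions

- **Optimal complexity without independence.** Theorem 3.1 extends the rate of [8] to logarithmically mixing streams. It also keeps the exponent $3/2$, up to $o(1)$, for every absolutely regular stream with bounded long-run variance. We assume no bounded gradients and no conditional moment bounds. The number of ADMM steps falls from $\mathcal O(\epsilon^{-3/2})$ to $\mathcal O(\epsilon^{-1})$, as in minibatch methods.
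- **Tight complexity under long memory.** Theorem 3.3 gives matching upper and lower bounds for every polynomial mixing rate and every variance exponent $\theta\in[0,1/2]$.
- **A sharp threshold in the setting of [8].** For smooth losses with bounded gradients, summability of $\beta$ alone gives $\mathcal O(\epsilon^{-3/2})$. If only $\beta(k)=\mathcal O(k^{-\gamma})$ with $\gamma<1$ is known, the complexity is $\Theta(\epsilon^{-1-1/(2\gamma)})$ (Corollary 3.4).

Our method makes one pass over the stream, evaluates at most two gradients per sample, and keeps $\mathcal O(\log(1/\epsilon))$ iterates. Unlike SMADMM, it is recursive, averages over blocks of samples, and evaluates $h$. Its basic guarantee holds in probability. Corollary 3.2 recovers the guarantee in expectation.

### 1.2. Related works

**Stochastic ADMM and variance reduction.** Huang et al. [13] obtained the rate $\mathcal O(\epsilon^{-3/2})$ with a double loop. SMADMM obtains it in a single loop using the STORM estimator [7]. Other work treats linear inequality constraints [14] and networks [21], or removes the logarithm and the initial batch from the analysis of STORM [16]. These results use fresh unbiased samples. Our nested reference points come from SNVRG [22].

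**Dependent data.** Ergodic mirror descent [10] and the analysis of online SGD in [17] treat convex problems, with rates that depend on the speed of mixing. For nonconvex problems with geometrically mixing Markov data, [1, 3, 9] give $\tilde{\mathcal O}(\epsilon^{-2})$ in our normalization. For least-squares empirical risk minimization, [23] confines the effect of mixing to a burn-in period. We know of no earlier bound with the optimal stationarity exponent under arbitrarily slow mixing, even without constraints.

**Techniques.** We use the classical blocking argument [20]. Checking and undoing work is an idea from noisy computation and interactive coding [11, 19]. Estimating a function difference from gradients at random points of a segment is also used in [6]. Our lower bound adapts the chain constructions of [2, 5]. Chains that hold their state for long periods are a familiar source of lower bounds for Markov data; see [10, 18].

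## 2. Preliminary

We use the stationarity measure of [8].

**Definition 2.1.** The KKT residual $R=R(x,y,\lambda)$ is given by
$$
R^2=\|\nabla F(x)-A^\top\lambda\|^2+\operatorname{dist}^2(B^\top\lambda,\partial h(y))+\|Ax+By-c\|^2 .
$$
A triple is *$\epsilon$-stationary* if $R^2\le\epsilon$.

We write $z=(x,y)$, and call $z$ feasible if $Ax+By=c$ and $h(y)<\infty$.

**Assumption 2.2.** The gradient $\nabla F$ is $L$-Lipschitz. The function $h+\frac L2\|\cdot\|^2$ is proper, closed and convex. The matrix $A$ has full row rank. A feasible point $z_0$ is given whose objective value exceeds the infimum in (1.1) by at most $\Delta$.

Full row rank is also needed in [8], whose constants divide by the least eigenvalue of $AA^\top$. We set
$$
W=(AA^\top)^{-1},\qquad \chi=1+\|B^\top WB\|,\qquad H=\chi\,\mathrm{Id}-B^\top WB,
$$
so that $\mathrm{Id}\preceq H\preceq\chi\,\mathrm{Id}$.

For a strictly stationary stream, let $\beta(k)$ be the total variation distance between the joint law of $((\xi_t)_{t\le0},(\xi_t)_{t\ge k})$ and the product of its two marginals. This sequence is nonincreasing.

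**Assumption 2.3.** The stream is strictly stationary, and $\beta(k)\le\bar\beta(k)$ for a given sequence $\bar\beta(k)\to0$.

The property $\beta(k)\to0$ is called absolute regularity. Every stationary aperiodic Harris recurrent Markov chain has it [4].

**Assumption 2.4.** The noise $\zeta(x,\xi)=\nabla f(x,\xi)-\nabla F(x)$ has mean zero. There is $\theta\in[0,1/2]$ such that, for all deterministic $x,x'$ and all $m\ge1$,
$$
\mathbb E\Big\|\frac1m\sum_{t=1}^m\zeta(x,\xi_t)\Big\|^2\le\frac{\sigma^2}{m^{2\theta}},\qquad
\mathbb E\Big\|\frac1m\sum_{t=1}^m\big(\zeta(x,\xi_t)-\zeta(x',\xi_t)\big)\Big\|^2\le\frac{L^2\|x-x'\|^2}{m^{2\theta}} .
$$

For independent samples, the variance and smoothness bounds used in [8] give this assumption with $\theta=1/2$. The assumption says nothing about points that depend on the data.

**Definition 2.5.** An *online algorithm* makes a bounded number of possibly adaptive queries to $\nabla f(\cdot,\xi_t)$ at time $t$. It may be randomized. Its complexity is the number of stream elements that have passed when it stops, including those it skips.

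## 3. Stochastic Rollback ADMM

The algorithm combines a deterministic ADMM step, an estimator of gradient differences, and a recursion that checks both.

**The ADMM step.** Let $\rho=2L$. Given a feasible $z$ and a vector $v$, compute
$$
\begin{aligned}
\tilde\lambda&=WAv,\\
\hat y&=\arg\min_{y'}\ h(y')-\langle\tilde\lambda,By'\rangle+\tfrac{\chi\rho}2\|y'-y\|^2,\\
\hat\lambda&=\tilde\lambda-\rho W(Ax+B\hat y-c),\\
\hat x&=x-(v-A^\top\hat\lambda)/\rho .
\end{aligned}\tag{3.1}
$$
This is a linearized ADMM step with penalty matrix $\rho W$, started from the least-squares multiplier. Its length is
$$
D=\big(\|\hat x-x\|^2+\|\hat y-y\|_H^2\big)^{1/2}.
$$

**The estimator.** Fix a radius $r$, a tolerance $e$ and a failure level $p\le1/2$. Put
$$
s=\min\{Lr,2\sigma\},\qquad X=\max\{1,\ 6s/e,\ (3Lr/e)^{1/q}\}.
$$
In Section 3.1 we take $q=2$, $\ell=\lceil X^2/p\rceil$ and $M=1$. In Section 3.2, where $\bar\beta(k)=bk^{-\gamma}$ with $b\ge1$ and $\gamma>0$, we take
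$$
q=\frac{2(1+\gamma)}{2\theta+\gamma}\ge2,\qquad
\ell=\big\lceil(4bX^2/p^2)^{1/(2\theta+\gamma)}\big\rceil,\qquad
M=\big\lceil X^2\ell^{-2\theta}/p\big\rceil.\tag{3.2}
$$
The estimator reads $M$ blocks of $\ell$ samples and skips $\ell$ samples between blocks. Let $S$ be the set of the $m=M\ell$ times read, and let $\pi:S\to\{1,\dots,m\}$ be an independent uniformly random bijection. For $a,a'$ within distance $r$ of $x$, define $a_j=a+\frac{j-1/2}{m}(a'-a)$ and
$$
\mathcal E(x;a,a')=\frac1m\sum_{t\in S}\big[\nabla f(a_{\pi(t)},\xi_t)-\nabla f(x,\xi_t)\big].
$$
The quantity being estimated is
$$
\int_0^1\nabla F(a+u(a'-a))\,du-\nabla F(x).\tag{3.3}
$$

**Parameters.** Set
$$
\tau=\lceil\sigma/\sqrt\epsilon\rceil,\quad \alpha_0=\tfrac19\sqrt{\epsilon/\chi},\quad r_0=2\alpha_0/L,\quad \omega_0=6\alpha_0,\quad i_*=\log_2\frac{\sigma}{Lr_0}.
$$
We take $\epsilon$ small enough that $\bar\beta(\tau)\le2^{-11}$. For $i\ge0$ define
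$$
\begin{gathered}
p_i=\bar\beta(\tau)+\frac{2^{-11}}{(1+|i-i_*|)^2},\qquad \kappa_i=512p_i\le\tfrac12,\qquad \alpha_{i+1}=(1-\kappa_i/2)\alpha_i,\\
r_i=2^ir_0,\qquad g_i=\alpha_ir_i,\qquad e_i=p_i\alpha_i,\qquad \omega_{i+1}=\omega_i+3e_i .
\end{gathered}
$$
Level $i$ moves $x$ by at most $r_i$ and aims to decrease the objective by $g_i$. Since $g_{i+1}=(2-\kappa_i)g_i$, each level asks for slightly less than twice the decrease of the level below. This slack absorbs the errors caused by dependence.

Let $I$ be the first index with $g_I\ge4\Delta$. Let $\mathcal E_i$ be the estimator with $(r,e,p)=(r_{i+1},e_i,p_i)$.

> **Algorithm 1 (Rollback ADMM).**
>
> **Procedure $P_0(z,v)$.** Compute (3.1). If $D\le r_0$, return STOP$(\hat x,\hat y,\hat\lambda)$. Otherwise return MOVE$(z+\frac{r_0}D(\hat z-z))$.
>
> **Procedure $P_{i+1}(z,v)$.** Set $\bar z=z$ and perform the following trial twice.
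> 1. Set $\bar v=v+\mathcal E_i(x;\bar x,\bar x)$.
> 2. Call $P_i(\bar z,\bar v)$.
> 3. Check the answer.
>    - If it is STOP$(x',y',\lambda')$, set $u=v+\mathcal E_i(x;x',x')$. If $\|u-A^\top\lambda'\|\le\omega_i+2e_i$, return this answer.
>    - If it is MOVE$(z')$, set $u=v+\mathcal E_i(x;\bar x,x')$. If $\langle u,x'-\bar x\rangle+h(y')-h(\bar y)\le-e_ir_i$, set $\bar z=z'$.
>
> An answer that fails its check is discarded. After the second trial, return MOVE$(\bar z)$.
>
> **Main call.** Let $v_0$ be the average of $\nabla f(x_0,\xi_t)$ over a set $S$ built as above with $p=1/16$ and $X=\max\{1,24\sigma/\alpha_I\}$. Skip $\tau$ samples and call $P_I(z_0,v_0)$. Output the triple if the answer is STOP, and report failure otherwise.

Before each of steps 1, 2 and 3, the procedure skips $\tau$ samples. A procedure that returns early skips the rest of its allotted samples. Every call therefore occupies a deterministic segment of the stream.

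### 3.1. The convergence result with bounded long-run variance

**Theorem 3.1.** *Suppose that Assumptions 2.2–2.4 hold with $\theta=1/2$. There are an absolute constant $C$ and a number $\epsilon_0=\epsilon_0(\Delta,L,\sigma,\chi,\bar\beta)>0$ such that, for $\epsilon\le\epsilon_0$, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $3/4$. Its complexity is at most*
$$
N=\big\lceil C\chi^{3/2}\,\Delta L\sigma\;\epsilon^{-3/2-C\bar\beta(\tau)}\big\rceil,\qquad \tau=\lceil\sigma/\sqrt\epsilon\rceil,
$$
*and it takes at most $C\chi\Delta L\,\epsilon^{-1-C\bar\beta(\tau)}$ ADMM steps. In particular, $N=\epsilon^{-3/2-o(1)}$ in all cases, and $N=\mathcal O(\epsilon^{-3/2})$ if $\bar\beta(k)=\mathcal O(1/\log k)$.*

If $\beta(k)=o(1/\log k)$, one may use $1/\log\tau$ in place of $\bar\beta(\tau)$ for all small $\epsilon$. The mixing rate then affects only $\epsilon_0$.

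To raise the confidence, we repeat the algorithm. One *round* skips $N$ samples, runs Algorithm 1 on the next $N$, and skips $N$ more. It then averages $\nabla f(x,\xi_t)$ at the output over $N$ further samples to obtain $u$, and accepts the output if $\|u-A^\top\lambda\|\le2\sqrt\epsilon$. We stop at the first acceptance. If $K$ rounds pass without one, we return the triple given by (3.1) with $(z,v)=(z_0,0)$.

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold for small $\epsilon$.*

*(a) The expected number of rounds is at most $2+2K^2\beta(N)$, and*
$$\mathbb P(R^2>10\epsilon)\le2^{-K}+\frac{2\sigma^2}{N\epsilon}+2K\beta(N).$$

*(b) For independent samples and $K=\infty$, we have $\mathbb E R^2\le10\epsilon$ with expected complexity $\mathcal O(\epsilon^{-3/2})$.*

*(c) Suppose that $\|\nabla F\|\le G$ and $\bar\beta(k)=\mathcal O(k^{-\gamma})$ with $\gamma>2/3$. Take $K=\lceil\log_2(1/\epsilon)\rceil$, and also reject outputs with $\|A^\top\lambda\|>G+\sqrt\epsilon$. Then $\mathbb E R^2=\mathcal O(\epsilon)$ with expected complexity $\mathcal O(\epsilon^{-3/2})$.*

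### 3.2. The convergence result with long memory

When $\theta<1/2$, the mixing rate does affect the exponent.

**Theorem 3.3.** *Fix $\Delta,L,\sigma,\gamma>0$, $b\ge1$ and $\theta\in[0,1/2]$. Let $\bar\beta(k)=bk^{-\gamma}$, let $q$ be as in (3.2), and put*
$$
N_*=\Delta L\,\sigma^{q-1}\epsilon^{-(q+1)/2}.
$$
*There are $C,c_0>0$, depending only on $(\theta,\gamma,b)$, such that the following hold for all small $\epsilon$.*

*(a) Under Assumptions 2.2–2.4, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $3/4$. Its complexity is at most $C\chi^{(q+1)/2}N_*$.*

*(b) Consider any online algorithm whose number of queries per sample is bounded independently of the dimension and whose complexity is at most $c_0N_*$. It fails with probability greater than $1/2$ on some instance satisfying Assumptions 2.2–2.4. In this instance $A=\mathrm{Id}$, $B=-\mathrm{Id}$, $h$ is convex, and the stream is a finite Markov chain.*

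For smooth losses with bounded gradients, as in [8], the variance bounds in Assumption 2.4 follow from mixing.

**Corollary 3.4.** *Let Assumption 2.2 hold with constant $L_0$, and let the stream be strictly stationary. Suppose that each $f(\cdot,\xi)$ is $L_0$-smooth and that $\|\nabla f\|\le G$.*

*(a) If $\Sigma=1+\sum_{k\ge1}\beta(k)<\infty$, then complexity $\mathcal O(\chi^{3/2}\Sigma\,\Delta L_0G\,\epsilon^{-3/2})$ suffices for small $\epsilon$.*

*(b) Over all streams with $\beta(k)\le bk^{-\gamma}$, where $0<\gamma<1$ and $b\ge1$, the optimal online complexity is $\Theta(\epsilon^{-1-1/(2\gamma)})$.*

For a uniformly ergodic chain, $\Sigma=\mathcal O(t_{\rm mix})$. The bound in (a) is then linear in the mixing time and has no logarithmic factor.

## 4. The proof of main results

Below, $C$ may change from line to line. It is absolute in the setting of Section 3.1 and depends only on $(\theta,\gamma,b)$ in the setting of Section 3.2.

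### 4.1. Common lemmas

We judge each call against an objective for which its input gradient is exact. Define the *tilted* functions
$$
F_{x,v}(x')=F(x')+\langle v-\nabla F(x),x'\rangle,\qquad \Psi_{x,v}(z')=F_{x,v}(x')+h(y').
$$
The *deficit* $Z\in[0,1]$ of a call $P_i(z,v)$ is defined as follows.

- An answer STOP$(x',y',\lambda')$ is *valid* if $\|\nabla F_{x,v}(x')-A^\top\lambda'\|\le\omega_i$. We set $Z=0$ if it is valid and $Z=1$ otherwise.
- For an answer MOVE$(z')$, $Z$ is the projection onto $[0,1]$ of $1-(\Psi_{x,v}(z)-\Psi_{x,v}(z'))/g_i$.

**Lemma 4.1.** *Let $z$ be feasible and let $v$ be arbitrary. Then $P_0(z,v)$ has deficit zero. Every answer of $P_i(z,v)$ is feasible and satisfies $\|x'-x\|\le r_i$. Every STOP answer satisfies $\operatorname{dist}(B^\top\lambda',\partial h(y'))\le4\sqrt\chi\,\alpha_0$.*

*Proof.* Put $d_x=\hat x-x$ and $d_y=\hat y-y$. The formulas (3.1) and the optimality condition for $\hat y$ give
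$$
Ad_x+Bd_y=0,\qquad v=A^\top\hat\lambda-\rho d_x,\qquad \hat s:=B^\top\hat\lambda-\rho Hd_y\in\partial h(\hat y).\tag{4.1}
$$
Suppose first that $D\le r_0$. Then
$$\|\nabla F_{x,v}(\hat x)-A^\top\hat\lambda\|\le(L+\rho)r_0=\omega_0,\qquad \|\rho Hd_y\|\le\rho\sqrt\chi\,r_0=4\sqrt\chi\,\alpha_0 .$$

Suppose now that $D>r_0$, and let $t=r_0/D$. By (4.1), $\langle v,d_x\rangle+\langle\hat s,d_y\rangle=-2LD^2$. Using weak convexity twice, together with $\|d_y\|\le D$, we get
$$
h(y+td_y)-h(y)\le t\big(h(\hat y)-h(y)+\tfrac L2D^2\big)\le t\big(\langle\hat s,d_y\rangle+LD^2\big).
$$
By smoothness, the move changes $\Psi_{x,v}$ by at most $-tLD^2+\frac L2t^2D^2\le-\frac L2r_0^2=-g_0$. Hence the deficit is zero in both cases.

The answer of $P_0$ is feasible by (4.1) and convexity of $\operatorname{dom}h$. The claims for $P_i$ follow by induction, since $r_{i+1}=2r_i$ and every STOP triple originates in $P_0$. ∎

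**Lemma 4.2** (blocking; see [20]). *Take $k$ deterministic segments of the stream, with at least $l$ skipped samples between consecutive segments. Their joint law is within total variation distance $(k-1)\beta(l)$ of the product of their laws.*

*Proof.* By the definition of $\beta$, making the last segment independent of the others costs at most $\beta(l)$. Induct on $k$. ∎

**Lemma 4.3.** *For deterministic $x,a,a'$, the estimator $\mathcal E(x;a,a')$ is within $e$ of (3.3) with probability at least $1-p$. It occupies at most $Cp^{-C}X^q$ stream elements. Moreover, $\|v_0-\nabla F(x_0)\|\le\alpha_I/4$ with probability at least $15/16$.*

*Proof.* Both parameter choices satisfy
$$
M\ell^{2\theta}\ge X^2/p,\qquad (M-1)\beta(\ell)\le p/4,\qquad X^q/p\le m\le Cp^{-C}X^q.
$$
This is immediate for the choice in Section 3.1. For (3.2), use $M-1\le X^2\ell^{-2\theta}/p$ and the identity $2+\frac{2(1-2\theta)}{2\theta+\gamma}=q$. The estimator occupies at most $2m$ elements.

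Put $d_{tj}=\zeta(a_j,\xi_t)-\zeta(x,\xi_t)$ and $\bar d_t=\frac1m\sum_jd_{tj}$. The error is the sum of three terms.

The first is the quadrature error of the points $a_j$. Its norm is at most $Lr/m\le e/3$.

The second is $\frac1m\sum_{t\in S}(d_{t\pi(t)}-\bar d_t)$. Hoeffding's formula [12] states that, for a fixed $m\times m$ array, the variance of $\sum_td_{t\pi(t)}$ is $(m-1)^{-1}$ times the sum of squares of the doubly centered array. Double centering does not increase the sum of squares. Also $\mathbb E\|d_{tj}\|^2\le s^2$ by Assumption 2.4. Conditioning on the stream, we find that this term has second moment at most $s^2/(m-1)\le2s^2/m$. Its norm therefore exceeds $e/3$ with probability at most $18s^2/(me^2)\le p/2$.

The third is $\frac1m\sum_{t\in S}\bar d_t$. By Assumption 2.4 and Minkowski's inequality, the average of $\bar d_t$ over one block is centered and has second moment at most $s^2\ell^{-2\theta}$. If the blocks were independent, the norm of this term would exceed $e/3$ with probability at most $9s^2/(e^2M\ell^{2\theta})\le p/4$. Lemma 4.2 adds at most $p/4$.

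This proves the first claim. For $v_0$ only the third term occurs, with $\sigma$ in place of $s$ and $e=\alpha_I/4$. ∎

The next lemma shows that the checks limit the damage from a failed call, however wrong its answer is.

**Lemma 4.4.** *Suppose that every evaluation of $\mathcal E_i$ made directly by a call $P_{i+1}(z,v)$ has error at most $e_i$. Let $Z_1,Z_2$ be the deficits of its two calls to $P_i$, with $Z_2=0$ if the second call is not made. Then its deficit satisfies*
$$
Z\le\frac{(1-\kappa_i)(Z_1+Z_2)+\kappa_iZ_1Z_2}{2-\kappa_i}+6p_i.\tag{4.2}
$$

*Proof.* In each trial, $\nabla F_{\bar x,\bar v}-\nabla F_{x,v}$ is a constant vector. It equals the error in step 1, so its norm is at most $e_i$.

If the call returns STOP, the check gives $\|\nabla F_{x,v}(x')-A^\top\lambda'\|\le\omega_i+3e_i=\omega_{i+1}$. Thus $Z=0$.

Suppose that the call returns MOVE. We claim that trial $j$ decreases $\Psi_{x,v}(\bar z)$ by at least $(1-Z_j-3p_i)g_i$.

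A valid STOP from $P_i$ would satisfy $\|u-A^\top\lambda'\|\le\omega_i+2e_i$ and would have been returned. Hence a STOP answer in trial $j$ has $Z_j=1$. It leaves $\bar z$ unchanged, so the claim holds.

For an answer MOVE$(z')$, let $\delta'$ and $\delta$ be the decreases of $\Psi_{\bar x,\bar v}$ and $\Psi_{x,v}$ from $\bar z$ to $z'$. Then $|\delta-\delta'|\le e_ir_i=p_ig_i$. By (3.3), the check estimates $\delta$ within $p_ig_i$. There are two cases.

- If the move is accepted, then $\delta\ge0$ and $\delta\ge\delta'-p_ig_i$.
- If it is rejected, then $\delta<2p_ig_i$, so $\delta'<3p_ig_i$.

In both cases the realized decrease is at least $\max\{0,\delta'-3p_ig_i\}\ge(1-Z_j-3p_i)g_i$. This proves the claim.

Adding the two trials and using $g_{i+1}=(2-\kappa_i)g_i$ gives
$$
Z\le\frac{(Z_1+Z_2-\kappa_i)_+}{2-\kappa_i}+6p_i .
$$
The numerator in (4.2) is nonnegative, and it exceeds $Z_1+Z_2-\kappa_i$ by $\kappa_i(1-Z_1)(1-Z_2)\ge0$. This proves (4.2). ∎

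**Lemma 4.5.** *For every $i$ and every deterministic input $(z,v)$ with $z$ feasible, the deficit of $P_i(z,v)$ satisfies $\mathbb EZ\le1/16$.*

*Proof.* Lemma 4.1 gives the case $i=0$. Assume the claim for $i$.

A call to $P_{i+1}$ uses six segments separated by $\tau$ skipped samples. Four are for estimates and two are for calls to $P_i$. Replace these segments by independent ones with the same individual laws. By Lemma 4.2, this changes $\mathbb EZ$ by at most $5\beta(\tau)\le5p_i$. The dependence inside each segment is unchanged.

Under the new law, condition on everything that precedes a given segment. The estimate or call on that segment then has a deterministic input and reads a stationary stream. By Lemma 4.3, the hypothesis of Lemma 4.4 fails with probability at most $4p_i$.

The induction hypothesis holds for every input, including an inaccurate $\bar v$. It therefore gives
$$\mathbb EZ_1\le\tfrac1{16},\qquad \mathbb E[Z_2\mid Z_1]\le\tfrac1{16},\qquad \mathbb E[Z_1Z_2]\le\tfrac1{256}.$$
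Under the original law we conclude that
$$
\mathbb EZ\le\frac{2(1-\kappa_i)/16+\kappa_i/256}{2-\kappa_i}+15p_i
=\frac1{16}-\frac{15\kappa_i}{256(2-\kappa_i)}+15p_i\le\frac1{16},
$$
because $\kappa_i=512p_i$. ∎

This argument pays for dependence once per level, and there are only logarithmically many levels. Thinning pays once per retained sample.

**Lemma 4.6.** *Let $\Omega=\alpha_0/\alpha_I$. For small $\epsilon$, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $3/4$. Its complexity is at most*
$$C\Delta L\sigma^{q-1}(\Omega/\alpha_0)^{q+1},$$
*and it takes at most $4\Omega\Delta L/\alpha_0^2$ ADMM steps. Moreover, $\Omega\le3\epsilon^{-1536\bar\beta(\tau)}$.*

*Proof. Correctness.* At a cost of $\beta(\tau)\le2^{-11}$ in probability, assume that $v_0$ is independent of the segment used by $P_I$. By Lemmas 4.3 and 4.5 and Markov's inequality, with probability at least $1-\frac1{16}-\frac18$ we have
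$$
\|v_0-\nabla F(x_0)\|\le\alpha_I/4\qquad\text{and}\qquad Z<1/2.
$$
On this event, any MOVE decreases $\Psi_{x_0,v_0}$ by at most $\Delta+\alpha_Ir_I/4\le g_I/2$, which would force $Z\ge1/2$. The answer is therefore a valid STOP.

Since $e_i=(\alpha_i-\alpha_{i+1})/256$, we have $\omega_I\le6\alpha_0+3\alpha_0/256$. Hence $\|\nabla F(x')-A^\top\lambda'\|\le7\alpha_0$. Lemma 4.1 now gives $R^2\le(49+16\chi)\alpha_0^2\le\epsilon$. The total failure probability is below $1/4$.

*The bound on $\Omega$.* We have $g_{i+1}\ge\frac32g_i$ and $g_0=2\alpha_0^2/L$. Thus $1\le I\le3\log(1/\epsilon)$ for small $\epsilon$, and
$$
\log\Omega\le\sum_{i<I}\kappa_i\le512\,\bar\beta(\tau)I+1 .
$$
Minimality of $I$ gives $g_I\le8\Delta$, so $r_I\le8\Delta\Omega/\alpha_0$. The number of ADMM steps is at most $2^I=r_I/r_0\le4\Omega\Delta L/\alpha_0^2$.

*Complexity.* Let $N_i$ and $T_i$ be the lengths of the segments used by $\mathcal E_i$ and $P_i$. Then $T_0=0$ and $T_{i+1}=2T_i+4N_i+6\tau$, so
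$$
T_I=r_I\sum_{i<I}\frac{2N_i+3\tau}{r_i}.\tag{4.3}
$$
At level $i$ we have
$$r_i=2^{i-i_*}\sigma/L,\qquad s=2\sigma\min\{1,2^{i-i_*}\},\qquad e_i\ge p_i\alpha_0/\Omega .$$
Since $q\ge2$ and $1/p_i\le2^{11}(1+|i-i_*|)^2$, Lemma 4.3 yields
$$
\frac{N_i}{r_i}\le C(1+|i-i_*|)^C\Big[2^{-|i-i_*|}L\sigma^{q-1}\Big(\frac\Omega{\alpha_0}\Big)^q+\frac{L\Omega}{\alpha_0}\Big].
$$
The first terms sum to at most $CL\sigma^{q-1}(\Omega/\alpha_0)^q$. The second terms sum to at most $C(L\Omega/\alpha_0)\log^C(1/\epsilon)$, which is smaller for small $\epsilon$. The gaps contribute $\sum_i\tau/r_i\le CL\sigma/\alpha_0^2$, which obeys the same bound.

Multiplying by $r_I$ in (4.3) gives the stated complexity. The estimate $v_0$ and the gap after it cost $C(\sigma\Omega/\alpha_0)^q+\tau$, which is of lower order. ∎

### 4.2. Proof of Section 3.1

*Proof of Theorem 3.1.* Apply Lemma 4.6 with $q=2$ and $\alpha_0=\sqrt{\epsilon/\chi}/9$. As $\epsilon\to0$ we have $\bar\beta(\tau)\to0$. If $\bar\beta(k)=\mathcal O(1/\log k)$, then $\bar\beta(\tau)\log(1/\epsilon)$ stays bounded, and so does $\epsilon^{-C\bar\beta(\tau)}$. ∎

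*Proof of Corollary 3.2.* First suppose that the $2K$ segments used for runs and validations are independent. Given the past, the validation error $E=\|u-\nabla F(x)\|$ has second moment at most $\sigma^2/N\le\epsilon/4$. Each round therefore accepts with conditional probability at least $(3/4)^2>1/2$. The expected number of rounds is at most $2$, and all $K$ rounds reject with probability at most $2^{-K}$.

By Lemma 4.1, an accepted triple satisfies
$$
R^2\le\epsilon+(2\sqrt\epsilon+E)^2\le9\epsilon+2E^2 .
$$
The first inequality gives $R^2\le10\epsilon$ when $E\le\sqrt\epsilon$. Summing over the rounds reached, some validation has $E>\sqrt\epsilon$ with probability at most $2\sigma^2/(N\epsilon)$. In the same way,
$$
\mathbb E[R^2;\ \text{some round accepts}]\le9\epsilon+4\sigma^2/N\le10\epsilon .
$$
This proves (b).

Returning to the true law costs at most $2K\beta(N)$ in total variation, by Lemma 4.2. This proves (a).

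In (c), the extra test never rejects an $\epsilon$-stationary triple. It also bounds the residual of every possible output by a constant independent of $\epsilon$. Since $2^{-K}\le\epsilon$ and $K^2\beta(N)=o(\epsilon)$, the claim follows. ∎

### 4.3. Proof of Section 3.2

*Proof of Theorem 3.3.* Part (a) is Lemma 4.6, because $\Omega$ is bounded by an absolute constant for small $\epsilon$ when $\bar\beta(k)=bk^{-\gamma}$. We prove (b) in four steps. Put
$$
a=40\sqrt\epsilon,\quad w=\frac\sigma L,\quad T=\Big\lfloor\frac{\Delta}{7aw}\Big\rfloor,\quad \ell=\Big(\frac{c_1\sigma}a\Big)^{1/(\theta+\gamma/2)},\quad p=c_2\ell^{-\gamma}.
$$
Here $c_2=\frac12\min\{1,\inf_{t>0}t^{-\gamma}\exp(t)\}$, and $c_1>0$ is a small constant chosen below. For small $\epsilon$ we have $\ell\ge1$ and $T\ge10$.

*Step 1: the stream.* Define a law $\nu$ on $\{0,2/p\}^T$ as follows. With probability $1-p$ the vector is zero. Otherwise its coordinates are independent and uniform. Each coordinate has mean $1$ and variance at most $2/p$.

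Start the chain from $\nu$. At each time, redraw the state from $\nu$ with probability $1/\ell$, and otherwise keep it. By the Markov property,
$$
\beta(k)=(1-1/\ell)^k\sum_\xi\nu(\xi)(1-\nu(\xi))\le2p\exp(-k/\ell)\le k^{-\gamma}.
$$
The autocorrelation at lag $k$ is $(1-1/\ell)^k$. Hence, for each coordinate $j$,
$$
\mathbb E\Big(\frac1m\sum_{t=1}^m\xi_{t,j}-1\Big)^2\le\frac2p\min\Big\{1,\frac{2\ell}m\Big\}\le\frac4p\Big(\frac\ell m\Big)^{2\theta}.\tag{4.4}
$$

*Step 2: the losses.* Write $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, and let $u_1,\dots,u_T\in\mathbb R^d$ be unit vectors. Fix a smooth radial map $\Pi$ that is the identity on the ball of radius $2$, has $\|\Pi\|\le3$, and has first and second derivatives bounded independently of $d$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Set
$$
s_0=1,\qquad s_j=\langle u_j,\Pi(x_j/w)\rangle,\qquad \Theta_j=\psi\Big(1-8\sum_{l\ge j}(s_l-\tfrac14)_+^2\Big),
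$$
and define
$$
f(x,\xi)=-aw\sum_{j=1}^T\psi(s_{j-1})(4+s_j)\big[1+(\xi_j-1)\Theta_j\big].\tag{4.5}
$$
Let $h$ be the indicator of $Y=\{y:\|y_j\|\le w\text{ for all }j\}$. The constraint is $x=y$, and $z_0=0$.

The mean $F$ is (4.5) with the square brackets removed. It takes values in $[-7awT,0]$, so the initial gap is at most $\Delta$. Its Hessian is block tridiagonal and has norm at most $Ca/w$, which is at most $L$ for small $\epsilon$.

The noise is $\sum_j(\xi_j-1)\nabla V_j$, where $V_j=-aw\,\psi(s_{j-1})(4+s_j)\Theta_j$. Each $\nabla V_j$ is bounded by $Ca$ and is $Ca/w$-Lipschitz, uniformly in $T$ and $d$. Indeed, the sum inside $\Theta_j$ is block separable, so its gradient is $C/w^2$-Lipschitz. That gradient has norm at most $C/w$ wherever the sum is at most $1/16$, and $\Theta_j$ vanishes elsewhere.

If $V_j(x)\ne0$, then $s_{j-1}>1/2$ and $s_l<1/2$ for all $l\ge j$. This can hold for at most one $j$. Since $V_j\le0$, its gradient vanishes wherever $V_j$ does. Thus at most one $\nabla V_j$ is nonzero at any point, and at most two indices contribute to a difference of noises.

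By (4.4), Assumption 2.4 holds once $Ca\ell^\theta/\sqrt p\le\sigma$. A small enough $c_1$ ensures this.

*Step 3: no point with $s_T<1/4$ is $\epsilon$-stationary.* Suppose that $s_T<1/4$ and $R^2\le\epsilon$. For small $\epsilon$ we then have
$$
\|x-y\|\le\sqrt\epsilon\le w/8,\qquad \operatorname{dist}(-\nabla F(x),\partial h(y))\le2\sqrt\epsilon .
$$
In particular, $\Pi$ is the identity near each $x_l/w$. Let $j$ be the first index with $s_j<3/4$. Since $\psi(s_{j-1})=1$ and $\psi'\ge0$, we have $-\nabla_{x_j}F(x)=a'u_j$ for some $a'\ge a$.

The vector $u_j-y_j/w$, placed in block $j$, is a feasible direction for $Y$ at $y$. It has norm at most $2$, and its inner product with $u_j$ is at least $1-\frac34-\frac18=\frac18$. Therefore
$$\operatorname{dist}(-\nabla F(x),\partial h(y))\ge a/16>2\sqrt\epsilon,$$
which is a contradiction.

*Step 4: progress is slow.* Let $J_0=1$. Let $J_t$ be the first $j\ge J_{t-1}$ with $\xi_{t,j}=0$, or $T+1$ if there is none. This index advances only at a fresh draw from $\nu$, and by at most $p\sum_{k\ge1}2^{-k}=p$ in conditional expectation. For $N\le T\ell/(10p)$, Markov's inequality gives
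$$
\mathbb P(J_N>T)\le\frac{p(1+N/\ell)}T\le\frac15 .
$$

Draw the $u_j$ independently and uniformly from the unit sphere. Consider an auxiliary run of the algorithm in which queries at time $t$ are answered with $u_l$ replaced by $0$ for all $l\ge J_t$. Condition on the stream and on the algorithm's random seed. The auxiliary queries at time $t$ are then independent of $(u_l)_{l\ge J_t}$. Likewise, the auxiliary output is independent of $(u_l)_{l\ge J_N}$.

For each such point and each such $l$, Chebyshev's inequality gives $\mathbb P(s_l\ge1/4)\le144/d$. Choose $d$ so large that, with probability at least $9/10$, all these $s_l$ are below $1/4$.

On this event the true and auxiliary losses agree near every query, for three reasons.

- The terms $j>J_t$ of (4.5) vanish because $\psi(s_{j-1})=0$.
- The term $j=J_t$ vanishes because $\Theta_j=1$ and $\xi_{t,j}=0$.
- The earlier terms involve $s_l$, $l\ge J_t$, only through $(s_l-\frac14)_+=0$.

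The two runs therefore coincide. With probability at least $7/10$ the output has $s_T<1/4$, and by Step 3 it is not $\epsilon$-stationary. By averaging, the same holds for some fixed choice of the $u_j$. Finally,
$$
\frac{T\ell}{10p}=\frac{T}{10c_2}\Big(\frac{c_1\sigma}a\Big)^q\ge c_0N_* .\qquad∎
$$

*Proof of Corollary 3.4.* Let $g(\xi)$ be a centered vector with $\|g\|\le U$. The definition of $\beta$ gives $|\mathbb E\langle g(\xi_0),g(\xi_k)\rangle|\le2U^2\beta(k)$. Hence
$$
\mathbb E\Big\|\frac1m\sum_{t=1}^mg(\xi_t)\Big\|^2\le\frac{U^2}m\Big(1+4\sum_{1\le k<m}\beta(k)\Big).
$$
Apply this to the noise, with $U=2G$, and to its differences, with $U=2L_0\|x-x'\|$.

In case (a), Assumption 2.4 holds with $\theta=1/2$, $\sigma=4G\sqrt\Sigma$ and $L=4L_0\sqrt\Sigma$. Monotonicity gives $\beta(k)\le\Sigma/k$, so Theorem 3.1 applies.

In case (b), Assumption 2.4 holds with $\theta=\gamma/2$, $\sigma=CG$ and $L=CL_0$. Then $q=1+1/\gamma$, and Theorem 3.3(a) gives the upper bound.

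For the lower bound, take $\theta=\gamma/2$ in the construction above. Then $a/p\le C\sigma$. For small $\epsilon$, every loss (4.5) is therefore $CL$-smooth and has gradient norm at most $Ca\sqrt T+Ca/p\le C\sigma$. Choosing $\sigma$ and $L$ to be small multiples of $G$ and $L_0$ places the instance in the required class. ∎

## 5. Application to Plug-and-Play algorithm

As in [8], consider a denoiser $\mathcal D=\mathrm{Id}-\nabla g$, where $\nabla g$ is $L_g$-Lipschitz with $L_g<1$. By [15, Proposition 3.1], in the form quoted in [8], $\mathcal D=\operatorname{prox}_\phi$ for an $\frac{L_g}{1+L_g}$-weakly convex function $\phi$.

Take $A=\mathrm{Id}$, $B=-\mathrm{Id}$, $c=0$ and $h=\mu\phi$ with $\mu\ge2L$. Increase $L$ to $\mu/2$, and replace (3.1) by
$$
\hat x=\hat y=\mathcal D(y-v/\mu),\qquad \hat\lambda=v+\mu(\hat y-y),\qquad D=\|\hat y-y\|.
$$

**Proposition 5.1.** *With this step, Theorem 3.1 and Theorem 3.3(a) remain valid. In particular, suppose that $\theta=1/2$ and $\bar\beta(k)=\mathcal O(1/\log k)$. Then $\mathcal O(\epsilon^{-3/2})$ samples suffice, together with $\mathcal O(\epsilon^{-1})$ evaluations of $\mathcal D$ and $\phi$.*

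*Proof.* The function $h$ is $L$-weakly convex, and $\rho=\mu$. The identities (4.1) hold with $H=0$, and $\|d_x\|=\|d_y\|=D$. The proof of Lemma 4.1 therefore applies unchanged. The later lemmas use the step only through Lemma 4.1. ∎

## 6. Conclusion

The optimal complexity of stochastic ADMM does not rest on independent sampling. Bounded long-run variance and logarithmic mixing give $\mathcal O(\epsilon^{-3/2})$, and arbitrarily slow mixing costs at most a factor $\epsilon^{-o(1)}$. Under polynomial mixing, the same algorithm is optimal among online methods for every variance exponent $\theta\in[0,1/2]$.

We have not optimized the constants, which are large. We leave open whether the factor $\epsilon^{-o(1)}$ is necessary when mixing is slower than $1/\log k$, and whether a single-loop momentum method can match these bounds.

## References

1. A. Alacaoglu and H. Lyu, *Convergence of first-order methods for constrained nonconvex optimization with dependent data*, ICML, 2023.
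2. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).
3. A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines, *First order methods with Markovian noise: from acceleration to variational inequalities*, NeurIPS, 2023.
4. R. C. Bradley, *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surv., 2 (2005).
5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).
6. A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, ICML, 2023.
7. A. Cutkosky and F. Orabona, *Momentum-based variance reduction in non-convex SGD*, NeurIPS, 2019.
8. K. Deng, S. Zhang, B. Wang, J. Jin, J. Zhou and H. Wang, *Stochastic momentum ADMM for nonconvex and nonsmooth optimization with application to PnP algorithm*, arXiv:2504.08223, 2025.
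9. R. Dorfman and K. Y. Levy, *Adapting to mixing time in stochastic optimization with Markovian data*, ICML, 2022.
10. J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan, *Ergodic mirror descent*, SIAM J. Optim., 22 (2012).
11. U. Feige, P. Raghavan, D. Peleg and E. Upfal, *Computing with noisy information*, SIAM J. Comput., 23 (1994).
12. W. Hoeffding, *A combinatorial central limit theorem*, Ann. Math. Statist., 22 (1951).
13. F. Huang, S. Chen and H. Huang, *Faster stochastic alternating direction method of multipliers for nonconvex optimization*, ICML, 2019.
14. R. Huang, J. Zhang and A. Alacaoglu, *Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints*, arXiv:2504.07607, 2025.
15. S. Hurault, A. Leclaire and N. Papadakis, *Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization*, ICML, 2022.
16. W. Jiang, Y. Wang, W. Yang, R. Yan, L. Zhang and Z. Li, *Convergence analysis of STORM under different geometries*, arXiv:2610.01599, 2026.
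17. S. Ma, Z. Chen, Y. Zhou, K. Ji and Y. Liang, *Data sampling affects the complexity of online SGD over dependent data*, UAI, 2022.
18. D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli, *Least squares regression with Markovian data: fundamental limits and algorithms*, NeurIPS, 2020.
19. L. J. Schulman, *Communication on noisy channels: a coding theorem for computation*, FOCS, 1992.
20. B. Yu, *Rates of convergence for empirical processes of stationary mixing sequences*, Ann. Probab., 22 (1994).
21. Y. Zhang, Y. Xiong, J. Xu, K. You and Y. Shi, *Heterogeneous stochastic momentum ADMM for distributed nonconvex composite optimization*, arXiv:2603.07682, 2026.
22. D. Zhou, P. Xu and Q. Gu, *Stochastic nested variance reduction for nonconvex optimization*, J. Mach. Learn. Res., 21 (2020).
23. I. Ziemann, S. Tu, G. J. Pappas and N. Matni, *Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss*, ICML, 2024.
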